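# The Superposition Hierarchy of Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep function space is built from nonlinear composition and linear superposition. At depth $L$ there are $2^{L-2}$ ways to choose the intermediate levels at which superposition is allowed. The Variation Brownian Kernel Ladder (VBKL) allows it at none of them, and layerwise variation spaces allow it at all. We prove that, for Brownian profiles, no two placements are equivalent uniformly in the dimension. The placement that superposes at the first level of disagreement represents a Boolean function of $d$ variables that the other cannot even weakly approximate without a norm $d^{c}$ times larger, whatever its width and however often it superposes later. The gap carries over to the sample complexity of norm-regularized learning. Conversely, a superposition can always be moved to an earlier level at a polylogarithmic, dimension-free cost. As a result, all placements agree up to logarithms in one variable, whereas for every $d\ge2$ the VBKL space is strictly smaller than all the others. The hierarchy rests on a switching lemma for profiles of bounded Brownian energy.

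## 1 Introduction

A norm on deep networks must specify where features may be added together. Neural tree spaces (E and Wojtowytsch, 2020) and Deep Neural Variation Spaces (Nakhleh and Nowak, 2026) take an absolutely convex hull after each nonlinearity. The VBKL of Mohammadigohari (2026) composes $L-1$ univariate profiles along a single path and takes one hull at the end.

That paper asks how the position of superposition affects the geometry, learnability and realizability of the resulting classes. It develops one extreme choice and leaves the comparison with layerwise constructions open. We compare all the choices, keeping the depth and the admissible profiles fixed.

**Why does the Brownian norm produce a hierarchy?** A unit-energy profile turns an increment $\beta$ into at most $\sqrt\beta$. Losing a factor $W$ at level $l$ therefore costs $W^{2^{l-L}}$ in the final norm, so late losses are more expensive than early ones. In addition, a profile that must respond at $K$ separate places loses a factor $\sqrt K$. If two signals each occupy $K$ generic places, their sum occupies $K^2$ places. A profile working at full efficiency can thus read only one of them.

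**Brownian lineage.** The depth-two model is due to Follain and Bach (2025), and recursive Brownian kernels to Mohammadigohari et al. (2026). The strict depth hierarchies in the latter paper and in Mohammadigohari (2026) come from the Hölder exponent $2^{1-L}$. All the spaces compared here have that same exponent.

**Relation to depth separation.** Parkinson et al. (2024) separate depths two and three for norm-regularized ReLU learning at infinite width. Our statistical lower bound follows their template of exhibiting a cheap interpolant. Further separations at small depths under a norm budget appear in arXiv:2612.20642 and arXiv:2612.42374. Safran (2026) separates all adjacent ReLU depths in terms of width, using input distributions whose large support avoids the barrier of Vardi and Shamir (2020). Our separations hold at every level, at unlimited width, and on the unit ball.

**Relation to circuit lower bounds.** Removing one layer at a time by a random restriction tailored to the target is the method of Håstad (1986) and of Rossman, Servedio and Tan (2015). Impagliazzo, Paturi and Saks (1997) apply restrictions to threshold circuits, and Kane and Williams (2016) combine them with the Littlewood–Offord lemma. Those arguments simplify Boolean gates in circuits of bounded size. Here the gates are arbitrary Sobolev functions, their number is unlimited, and amplitudes must be tracked to within a constant factor.

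**Scope of the results.** The separations are polynomial, with small exponents that depend on $L$. The separation of all pairs is asymptotic in the dimension. In a fixed dimension we separate only placements whose first superposition levels differ.

Our contributions are the following.

1. **A hierarchy at every level.** Any two placements are polynomially separated (Theorem 1). A single intermediate superposition already enlarges the VBKL space in the plane (Theorem 2).
2. **Statistical separation.** Any two placements have polynomially different sample complexities on some learning problem, however the regularization parameter is tuned (Theorem 3).
3. **A one-sided commutation law.** Superposition can be moved earlier at polylogarithmic cost (Theorem 4). It cannot be moved later (Corollary 1), except in one variable (Corollary 2).

Section 2 defines the spaces. Section 3 states the separations and Section 4 the approximation results. Section 5 lists open questions. Section 6 contains the proofs, which use the lemmas of Appendix A.

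## 2 Notation

Let $\mathcal X_d$ be the closed Euclidean unit ball of $\mathbb R^d$. For a locally absolutely continuous $g:\mathbb R\to\mathbb R$, put $[g]=\|g'\|_{L^2(\mathbb R)}$. The unit ball of the Brownian reproducing kernel Hilbert space is
$$\mathcal G=\{g: g(0)=0,\ [g]\le1\},$$
and $\mathcal G^k$ is the set of compositions of $k$ of its elements. For $g\in\mathcal G$ and $\lambda>0$,
$$|g(s)-g(t)|\le|s-t|^{1/2},\qquad g(\lambda\,\cdot)\in\lambda^{1/2}\mathcal G.\tag{1}$$
The *ramp* $t\mapsto\beta^{-1/2}\min\{t_+,\beta\}$ lies in $\mathcal G$ and sends $0,\beta$ to $0,\sqrt\beta$. Positive constants $c,C$ depend only on the depth and may change between occurrences.

### 2.1 Ladders with a Prescribed Placement

For $\mathcal A\subseteq C(\mathcal X_d)$, let $\mathsf N\mathcal A=\{g\circ u:g\in\mathcal G,\ u\in\mathcal A\}$, and let $\mathsf C\mathcal A$ be the uniformly closed absolutely convex hull of $\mathcal A$.

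Fix $L\ge3$. A *placement* is a set $S\subseteq\{2,\dots,L-1\}$. Starting from $\mathcal U^S_1=\{x\mapsto\omega^\top x:\|\omega\|_2\le1\}$, define
$$\mathcal D^S_l=\mathsf N\mathcal U^S_{l-1},\qquad
\mathcal U^S_l=\begin{cases}\mathsf C\mathcal D^S_l,&l\in S\cup\{L\},\\ \mathcal D^S_l,&\text{otherwise.}\end{cases}$$
These classes are equicontinuous and stable under multiplication by $[-1,1]$. Their members vanish at the origin and are bounded by one. Hence $\mathcal B^S:=\mathcal U^S_L$ is compact, and it is the unit ball of a Banach space $(\mathcal V^S,\|\cdot\|_S)$.

The ladder *with biases* is defined in the same way, except that any constant may be added to a function before a profile is applied.

**Remark 1.** The space $\mathcal V^\emptyset$ is the VBKL space of Mohammadigohari (2026), with all directions and an input measure of full support. The placement $\{2,\dots,L-1\}$ is the recursion of Nakhleh and Nowak (2026) with $\mathcal G$ as its activation family.

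### 2.2 Comparing Placements

Write $S\preceq T$ if $|S\cap[2,l]|\le|T\cap[2,l]|$ for every $l$. Thus $T$ superposes at least as early and as often as $S$.

Say that $S$ *leads* $T$ if the least element of $S\triangle T$ belongs to $S$. Of two distinct placements, exactly one leads the other. If $T\preceq S$ and $T\neq S$, then $S$ leads $T$.

For classes defined in every dimension, write $\mathcal A\lesssim\mathcal A'$ if, for every $\varepsilon\in(0,\frac12]$, each element of $\mathcal A$ is within uniform distance $\varepsilon$ of $C\log^C(1/\varepsilon)\,\mathcal A'$, with $C$ independent of $d$. We say that $T$ *simulates* $S$ if $\mathcal B^S\lesssim\mathcal B^T$.

## 3 Analytical and Statistical Separation of the Placements

### 3.1 Analytical Separation

For a random pair of points $(X_0,X_1)$, put
$$\Delta(f)=\mathbb E|f(X_1)-f(X_0)|.$$

**Theorem 1** (Separation of all placements). *For every $L\ge3$ there are $c>0$ and $d_0$ with the following property. Suppose that $S$ leads $T$ and $d\ge d_0$. Then there exist $R\in[1,d]$, a function $F$ with $\|F\|_S\le R$, and a random pair $(X_0,X_1)$ of points of $d^{-1/2}\{0,1\}^d$ such that $F(X_0)=0$, $F(X_1)=1$, and*
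$$\Delta(f)\le d^{-c}\,\frac{\|f\|_T}{R}\qquad\text{for all }f\in\mathcal V^T.\tag{2}$$
*The function $F$ is a finite network with piecewise-linear profiles. Inequality (2) also holds for the $T$-ladder with biases.*

In particular, $\|F\|_T\ge d^c\|F\|_S$. Moreover, if $Y$ is an independent fair bit and $\|f\|_T\le Rd^{c/2}$, then $\mathbb E|f(X_Y)-Y|\ge\frac12-o(1)$. Such an $f$ does no better asymptotically than a constant. A superposition omitted at one level therefore cannot be recovered by superposing at every later level.

The theorem follows from a structural property of every dictionary $\mathcal D^S_l$. A *random $n$-cube* is a random map $X:\{0,1\}^n\to\mathcal X_d$ on a finite probability space. A function $f$ is *$(a,\varepsilon)$-affine* on $X$ if there is a random affine function $A(z)=c_0+\sum_{i=1}^nc_iz_i$, on the same probability space, with
$$\mathbb E\sum_{i=1}^n|c_i|\le a,\qquad\max_z\,\mathbb E|f(X(z))-A(z)|\le\varepsilon.$$
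It is *$(a,\varepsilon)$-simple* if, in addition, at most one of $c_1,\dots,c_n$ is nonzero at each outcome.

**Proposition 1** (Isolation of single bits). *For each $l\ge2$ there is $C_l\ge1$ with the following property. Let $S$ be a placement of depth $L\ge l$, and let $n\ge2$, $0<\tau\le\frac12$ and $d\ge(n/\tau)^{C_l}$. Then there are $\beta\in[1/d,1]$ and a random $n$-cube $X$ with values in $d^{-1/2}\{0,1\}^d$ such that:*

*(i) $\mathcal D^S_l$ contains finite piecewise-linear networks $v_1,\dots,v_n$ with $v_i(X(z))=\beta z_i$ for all $z$ and all outcomes;*

*(ii) every element of $\mathcal D^S_l$, with or without biases, is $(4\beta,\tau\beta)$-simple on $X$.*

The dictionary can thus read any one of the $n$ bits with amplitude $\beta$, but none of its elements reads two at once. The first superposition level can also be detected without letting the dimension grow.

**Theorem 2** (Separation in fixed dimension). *Let $d\ge2$, $S\ne\emptyset$ and $\min S<\min(T\cup\{L\})$. For arbitrarily large $R$ there are $F$ with $\|F\|_S\le R$ and a random pair in $\mathcal X_d$ such that $F(X_0)=0$, $F(X_1)=1$, and $\Delta(f)\le R^{-1-c}\|f\|_T$ on $\mathcal V^T$. Consequently $\mathcal V^S\not\subseteq\mathcal V^T$. In particular, $\mathcal V^\emptyset\subsetneq\mathcal V^S$ for every nonempty $S$.*

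### 3.2 Statistical Separation

For labels in $\{0,1\}$, define the risk $\mathcal R(f)=\mathbb E\min\{|f(X)-Y|,1\}$. Call an estimator *$T$-regularized* if its $T$-norm is at most that of every interpolant of the sample. This includes every minimizer of empirical risk plus $\lambda\|f\|_T$, even when $\lambda>0$ is chosen by an oracle.

**Theorem 3** (Separation of sample complexities). *Suppose that $S$ leads $T$. For infinitely many $N$ there is a distribution on $\mathcal X_{d'}\times\{0,1\}$, with $d'\le N^C$, such that:*

*(i) minimum-$S$-norm interpolation of $N$ independent samples has expected risk at most $N^{-c}$;*

*(ii) for any sample size up to $N^{1+c}$, with probability at least $1-N^{-c}$, every $T$-regularized estimator has risk at least $\frac12-N^{-c}$.*

## 4 Constructive Approximation across Placements

Composition and convexification do commute, up to logarithms, in one direction.

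**Theorem 4** (Superposition can be moved earlier). *If $S\preceq T$, then $T$ simulates $S$. That is, for every $d$, every $f\in\mathcal B^S$ and every $\varepsilon\in(0,\frac12]$, there is $\tilde f$ with*
$$\|f-\tilde f\|_\infty\le\varepsilon,\qquad\|\tilde f\|_T\le C\log^C(1/\varepsilon).$$

**Corollary 1** (The order of the placements). *Simulation is a partial order on the $2^{L-2}$ placements. The placement $T$ simulates $S$ if $S\preceq T$, and does not if $S$ leads $T$. If $|T|\le1$, or if $L\le5$, then $T$ simulates $S$ if and only if $S\preceq T$.*

**Corollary 2** (Dimension dichotomy). *On $\mathcal X_1$, every placement simulates every other. On $\mathcal X_d$ with $d\ge2$ fixed, the empty placement simulates no other, even if the constants may depend on $d$.*

## 5 Conclusion

In a Brownian ladder, every intermediate superposition changes the norm and the sample complexity by a polynomial factor on some problem. Up to logarithms, an earlier superposition can do whatever a later one can.

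Three questions remain open. We do not know whether all the spaces $\mathcal V^S$ are distinct in one fixed dimension. We do not know whether $S\preceq T$ is necessary for simulation when $L\ge6$, since Theorem 1 excludes only one direction for an incomparable pair. We also do not know whether the logarithm in Theorem 4 is needed.

## 6 Proofs

The functional $\Delta$ is a continuous seminorm, so $\mathsf C$ does not increase its supremum over a class. By (1) and Jensen's inequality,
$$\Delta(g\circ f)\le\Delta(f)^{1/2},\qquad g\in\mathcal G.\tag{3}$$

### 6.1 Proof of Proposition 1

We use two stability properties.

(P1) *If $f$ is $(a,\varepsilon)$-simple and $g\in\mathcal G$, then $g\circ f$ is $(\sqrt a,\sqrt\varepsilon)$-simple.* This follows from (1), Jensen's inequality, and the identity
$$g(c_0+c_iz_i)=g(c_0)+\bigl(g(c_0+c_i)-g(c_0)\bigr)z_i.$$

(P2) *The $(a,\varepsilon)$-affine functions form a closed absolutely convex set.* For convexity, combine the random affine functions. For closedness, note that their coefficients stay bounded along a uniformly convergent sequence, because the probability space is finite, and pass to a subsequence.

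Adding a constant to $f$ affects neither notion, so biases need no separate treatment. We argue by induction on $l$. Put
$$K=\lceil(20n/\tau)^2\rceil,\qquad m=(nK)^{100},$$
and let $\rho$ be the random map of Lemma A3.

**Level two.** Choose $C_2$ so that $d\ge nm$, and let $X(z)=d^{-1/2}(\rho(z),0)$. For $\|\omega\|_2\le1$, the function $y\mapsto d^{-1/2}\omega^\top(y,0)$ has coefficients of $\ell^1$ norm at most $b:=\sqrt{m/d}$ on each block. The normalized indicator of block $i$ gives the function $\frac bm\sum_jy_{ij}$. Lemma A3 now yields (i) and (ii) with $\beta^2=(2K\sqrt{md})^{-1}$. Since $2K\le m\le d$, we have $\beta\in[1/d,1]$.

**From $l$ to $l+1$ when $l\notin S$.** Apply the hypothesis with $(n,\tau^2)$, obtaining an amplitude $\beta'$. Keep the cube and set $\beta=\sqrt{\beta'}$. Ramps give (i), and (P1) gives (ii).

**From $l$ to $l+1$ when $l\in S$.** Apply the hypothesis with cube dimension $nm$ and accuracy $\tau'=\tau^2/(8mK)$. This gives a cube $X'$, an amplitude $\beta'$ and networks $v_{ij}$. With $\rho$ independent of $X'$, set
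$$X=X'\circ\rho,\qquad\beta=\Bigl(\frac{\beta'}{2mK}\Bigr)^{1/2}.$$
Then $\beta\in[1/d,1]$, because $d\ge1/\tau'\ge2mK$. The averages $\frac1m\sum_jv_{ij}$ lie in $\mathcal U^S_l$, so Lemma A3(i) with $b=\beta'$ gives (i).

For (ii), take $f\in\mathcal U^S_l$ and $g\in\mathcal G$. By (P2), $f$ is $(4\beta',\tau'\beta')$-affine on $X'$. Let $A$ be the corresponding affine function, and let $b$ be the $\ell^1$ norm of its nonconstant coefficients. Independence and (1) give, for every $z$,
$$\mathbb E\bigl|g(f(X(z)))-g(A(\rho(z)))\bigr|\le\sqrt{\tau'\beta'}=\tau\beta/2.$$
Apply Lemma A3(ii) to $A$, conditionally on the randomness of $X'$; the case $b=0$ is trivial. Since $\mathbb E\sqrt{b/(2mK)}\le2\beta$, the resulting single coefficient has expected modulus at most $4\beta$. The additional error is at most $10n\beta/\sqrt K\le\tau\beta/2$. This proves (ii).

Finally, $n/\tau^2$ and $nm/\tau'$ are bounded by an absolute power of $n/\tau$. Hence $C_{l+1}$ may be taken to be an absolute multiple of $C_l$. ∎

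### 6.2 Proof of Theorem 1

Let $s=\min(S\triangle T)$. Then $s\in S\setminus T$ and $\mathcal D^S_s=\mathcal D^T_s$. Put $\alpha=2^{s-L}\le\frac12$ and $n=\lfloor d^{1/(3C_s)}\rfloor$. Apply Proposition 1 at level $s$ with $\tau=n^{-2}$. For an independent uniform index $I\in\{1,\dots,n\}$, set $X_0=X(0)$ and $X_1=X(e_I)$.

The function $\frac1n\sum_iv_i\in\mathcal U^S_s$ equals $0$ at $X_0$ and $\beta/n$ at $X_1$. Applying $L-s$ ramps and multiplying by $R:=(n/\beta)^\alpha\in[1,d]$ produces $F$.

Since $s\notin T$, property (P1) shows that every $f\in\mathcal D^T_{s+1}$ is $(2\sqrt\beta,\sqrt\beta/n)$-simple. Therefore
$$\Delta(f)\overset{(a)}\le\mathbb E|c_I|+\frac{2\sqrt\beta}n\overset{(b)}\le\frac{4\sqrt\beta}n.$$
Here, (a) replaces $f$ by its affine approximation at both points, and (b) uses the independence of $I$. Applying (3) at the remaining $L-s-1$ levels gives
$$\sup_{f\in\mathcal B^T}\Delta(f)\le\Bigl(\frac{4\sqrt\beta}n\Bigr)^{2\alpha}\le\frac{4n^{-\alpha}}R.$$
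This proves (2) for large $d$. Every step remains valid with biases. ∎

### 6.3 Proof of Theorem 2

Put $s=\min S$ and $t=\min(T\cup\{L\})$. For $n\ge2$, let $\delta=(4n)^{-2}n^{-2^{t-1}}$. In a coordinate plane, let $w_i=(\cos(i/n),\sin(i/n))$ for $1\le i\le n$. Choose $I$ uniformly in $\{1,\dots,n\}$ and $\xi$ uniformly in $[-\frac1{8n},\frac1{8n}]$, independently, and set
$$X_0=\tfrac12w_I+\xi w_I^\perp,\qquad X_1=X_0+\delta w_I.$$

For $j\ne I$, the angle $\varphi=|j-I|/n$ lies in $[1/n,1]$. Hence $w_j^\top X_0$ and $w_j^\top X_1$ are both at most
$$\tfrac12\cos\varphi+\tfrac{\varphi}{8n}+\delta\le\tfrac12-\tfrac{\varphi^2}5+\tfrac{\varphi^2}8+\tfrac{\varphi^2}{16}\le\tfrac12.$$
So the ramp rising on $[\frac12,\frac12+\delta]$, applied to $w_j^\top x$, equals $0$ at $X_0$ and $\sqrt\delta\,\mathbf 1_{\{j=I\}}$ at $X_1$. Apply ramps up to level $s$, average over $j$, and apply ramps up to level $L$. After normalization this gives $F$, with
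$$1/R=\delta^{2^{1-L}}n^{-2^{s-L}}.$$

On the plane, an element of $\mathcal D^T_t$ has the form $g_{t-1}\circ\dots\circ g_1(w^\top x)$ with $w$ a unit vector and $g_k\in\mathcal G$. At most one index $i$ satisfies $|w^\top w_i^\perp|<\frac1{4n}$, because two such indices would give $|\sin((i-j)/n)|<\frac1{2n}$. For that index, the increment from $X_0$ to $X_1$ is at most $\delta^{2^{1-t}}$.

Given any other value of $I$, the variable $w^\top X_0$ has density at most $16n^2$. By Lemma A1, the mean absolute increment of $g_1(w^\top x)$ is then at most $4n\delta$. By (3), that of the whole path is at most $(4n\delta)^{2^{2-t}}=\delta^{2^{1-t}}/n$.

Thus $\Delta\le2\delta^{2^{1-t}}/n$ on $\mathcal D^T_t$, and (3) gives
$$\sup_{\mathcal B^T}\Delta\le2\delta^{2^{1-L}}n^{-2^{t-L}}\le\frac{2n^{-2^{2-L}}}R.$$
Since $R$ is a constant multiple of a positive power of $n$, the stated bound follows for large $n$.

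If $\mathcal V^S\subseteq\mathcal V^T$, the inclusion would be bounded by the closed graph theorem. This contradicts $\|F\|_T\ge R^c\|F\|_S$. The inclusion $\mathcal V^\emptyset\subseteq\mathcal V^S$ is immediate. ∎

### 6.4 Proof of Theorem 3

Take $d,R,F,X_0,X_1$ from Theorem 1, and denote its exponent by $c_1\le1$. Put
$$N=\bigl\lceil(Rd^{c_1/3})^{2^L}\bigr\rceil,\qquad N'=(Rd^{2c_1/3})^{2^L},\qquad M=d\lceil N'\rceil^2.$$
Independently of the pair and of each other, draw a fair bit $Y$ and a uniform index $Z\in\{1,\dots,M\}$. The input is $(X_Y,e_Z)/\sqrt2\in\mathcal X_{d+M}$, and the label is $Y$.

By (1), the network $(x,\zeta)\mapsto F(\sqrt2x)$ has $S$-norm at most $2R$, and it fits all labels. A minimum-norm interpolant exists by compactness and lies in $2R\mathcal B^S$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected uniform gap between risk and empirical risk is at most an absolute multiple of the Gaussian complexity. Lemma A6 therefore bounds the expected risk by $CRN^{-2^{-L}}\le Cd^{-c_1/3}$.

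Now take $k\le N'$ samples. With probability at least $1-1/d$, their indices $Z_i$ are distinct. The direction $(0,k^{-1/2}\sum_iY_ie_{Z_i})$ then takes the value $Y_i/\sqrt{2k}$ at the $i$th input. Applying $L-1$ ramps gives an interpolant of $T$-norm at most $(2k)^{2^{-L}}\le2Rd^{2c_1/3}$. The same bound holds for every $T$-regularized estimator $\hat f$.

Each slice $x\mapsto\hat f((x,e_j)/\sqrt2)$ obeys this norm bound in the $T$-ladder with biases on $\mathcal X_d$. By (2), each slice has $\Delta\le2d^{-c_1/3}$. For real $a,b$,
$$\min\{|a|,1\}+\min\{|b-1|,1\}\ge1-|b-a|.$$
Hence $\mathcal R(\hat f)\ge\frac12-d^{-c_1/3}$. Finally, $d^c\le N\le d^C$ and $N'\ge Nd^c$ for large $d$, so these bounds take the stated form. ∎

### 6.5 Proof of Theorem 4

The relation $\lesssim$ is transitive and is preserved by $\mathsf C$. It is also preserved by $\mathsf N$. Indeed, if $\|u-Mu'\|_\infty\le\varepsilon^2$, then (1) places $g\circ u$ within $\varepsilon$ of $M^{1/2}\tilde g\circ u'$ for some $\tilde g\in\mathcal G$.

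Write $S=\{s_1<s_2<\cdots\}$ and $T=\{t_1<t_2<\cdots\}$. The condition $S\preceq T$ means that $|S|\le|T|$ and $t_i\le s_i$ for $i\le|S|$. We can therefore reach $T$ by lowering $s_1$ to $t_1$ one level at a time, then lowering $s_2$ to $t_2$, and so on, and finally adding elements. Adding elements only enlarges the ball. It remains to treat one move, from $l+1\in S$ to $l\notin S$ with $l\ge2$.

Let $l+1+k$ be the next element of $S\cup\{L\}$, and put $\mathcal D=\mathcal D^S_l$. The two ladders apply the same operations after level $l+1+k$, so it suffices to prove
$$\mathsf C\mathsf N^k\,\mathsf C\mathsf N\mathcal D\ \lesssim\ \mathsf C\mathsf N^{k+1}\,\mathsf C\mathcal D.\tag{4}$$

Every element of $\mathcal D$ ends with a profile. Hence $\mathcal D$ is stable under outer composition with $1$-Lipschitz functions vanishing at zero. By Lemma A4(i), each element of $\mathsf N\mathcal D$ is then within $2^{-j}$ of $2^j\mathcal D$, for every $j\ge0$. By convexity and compactness, each $f\in\mathsf C\mathsf N\mathcal D$ is within $2^{-j}$ of an element of $2^j\mathsf C\mathcal D$. Lemma A5 with $\mathcal A=\mathsf C\mathcal D$, followed by an application of $\mathsf C$, gives (4). ∎

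### 6.6 Proof of Corollary 1

Suppose that $S$ leads $T$, and take $F,R$ from Theorem 1. A function within $\varepsilon=1/(4R)$ of $F/R\in\mathcal B^S$ has $\Delta\ge1/(2R)$, and so has $T$-norm at least $d^c/2$. Since $\log(1/\varepsilon)\le\log(4d)$, simulation fails. This proves antisymmetry. Transitivity and the positive statement come from Section 6.5.

Now let $|T|\le1$ or $L\le5$. Suppose that $S\not\preceq T$ and that $S$ does not lead $T$. Then $T=\{t\}$, $t<\min S$ and $|S|\ge2$. For $L\le5$, the only such pair is $T=\{2\}$, $S=\{3,4\}$. We exclude simulation by combining Proposition 1 with the inner-product argument of Hajnal et al. (1993).

Apply Proposition 1 at level $t$, with cube dimension $2n$, $\tau=2^{-n}$ and $d=\lceil(2n2^n)^{C_t}\rceil$. Put $\alpha=2^{t-L}$ and $\chi(z)=(-1)^{\sum_{i\le n}z_iz_{n+i}}$. For independent uniform $z$, define
$$\Lambda(f)=\mathbb E\bigl[\chi(z)\bigl(f(X(z))-f(X(0))\bigr)\bigr].$$

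The $S$-ladder computes $\chi$ as follows. Averaging two bits of amplitude $a$ and applying a ramp on $[a/2,a]$ gives their product, with amplitude $\sqrt{a/2}$. Averaging $n$ bits of amplitude $a$ and applying a sawtooth gives their parity, with amplitude $\sqrt a/n$. With ramps at the other levels, we obtain $F\in\mathcal B^S$ such that
$$F(X(z))=\beta_*\frac{1-\chi(z)}2,\qquad\beta_*\ge\frac{\beta^\alpha}{2n}.$$
Since $\mathbb E\chi=2^{-n}$, we have $|\Lambda(F)|\ge\beta_*/4$.

An element of $\mathcal D^T_L$ is $G\circ u$, where $G$ is $\alpha$-Hölder with constant one and $u$ is $(4\beta,\tau\beta)$-affine. Replacing $u$ by its affine approximation $A$ changes $\Lambda$ by at most $2(\tau\beta)^\alpha$.

Let $b$ be the $\ell^1$ norm of the nonconstant coefficients of $A$. Round the contributions of the two halves of $z$ to the nearest multiples of $b/K$. This changes $G\circ A$ by at most $(b/K)^\alpha$ and makes it constant on each of at most $(2K+1)^2$ product sets. Lindsey's lemma states that $|\mathbb E\chi\mathbf 1_{P\times P'}|\le2^{-n/2}$ for all $P,P'\subseteq\{0,1\}^n$. With $K=2^{\lfloor n/5\rfloor}$, we get
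$$\sup_{\mathcal B^T}|\Lambda|\le C\beta^\alpha\bigl(\tau^\alpha+K^{-\alpha}+K^22^{-n/2}\bigr)\le C\beta^\alpha2^{-\alpha n/5}.$$
A function within $\varepsilon=\beta_*/16$ of $F$ thus has $T$-norm at least $c2^{\alpha n/5}/n$, whereas $\log(1/\varepsilon)\le Cn$. ∎

### 6.7 Proof of Corollary 2

For $d=1$, the class $\mathcal D_2^S$ consists of the restrictions of $\mathcal G$ to $[-1,1]$. It is absolutely convex, and it is closed by weak compactness of $\mathcal G$. A superposition at level two therefore has no effect. Use Theorem 4 to move the least element of $S$ to level two, delete it, and repeat. This gives $\mathcal B^S\lesssim\mathcal B^\emptyset\subseteq\mathcal B^T$.

For $d\ge2$ and $S\neq\emptyset$, Theorem 2 shows that approximating $F/R$ within $1/(4R)$ requires $\emptyset$-norm at least $R^c/2$. ∎

## Appendix A. Internal Lemmas

For a real random variable $U$, let $Q(U,\lambda)=\sup_t\mathbb P(t\le U\le t+\lambda)$.

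**Lemma A1** (Energy against anticoncentration). *For $g\in\mathcal G$ and $a\in\mathbb R$,*
$$\mathbb E|g(U+a)-g(U)|\le\bigl(|a|\,Q(U,|a|)\bigr)^{1/2}.$$

*Proof.* By Cauchy–Schwarz,
$$|g(U+a)-g(U)|^2\le|a|\int g'(t)^2\,\mathbf 1_{\{t\text{ lies between }U\text{ and }U+a\}}\,dt.$$
Take expectations and apply Jensen's inequality. ∎

**Lemma A2** (Generic level sets). *Let $n,K\ge2$. There are an integer $D\le99(nK)^{10}$ and disjoint $K$-element sets $P_1,\dots,P_n$ of even integers in $[1,D-1]$ with the following property. If $i\ne j$ and $|\lambda|\ge1$, then a closed interval of length one contains $\lambda p+q$ for at most two pairs $(p,q)\in P_i\times P_j$.*

*Proof.* Put $H=7(nK)^5$ and
$$\Phi=(q_2-q_1)(p_3-p_1)-(q_3-q_1)(p_2-p_1).$$
This polynomial is affine in each variable, with slope a difference of two other variables. We can therefore choose $nK$ distinct integers in $[1,H]$ greedily so that $\Phi$ is nonzero on every ordered sextuple of distinct chosen integers. Each step forbids at most $6(nK)^5+nK<H$ values. Multiply the chosen integers by $2H$, split them into $n$ sets of size $K$, and take $D=2H^2+1$.

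Suppose that three distinct pairs $(p_k,q_k)$ give values in one unit interval. Two of them cannot share a coordinate, since their other coordinates would then differ by at most one. The six numbers are thus distinct, so $|\Phi|\ge4H^2$. On the other hand, $q_k-q_1=-\lambda(p_k-p_1)+\epsilon_k$ with $|\epsilon_k|\le1$. This gives $|\Phi|\le|p_3-p_1|+|p_2-p_1|<4H^2$, a contradiction. ∎

**Lemma A3** (Brownian switching lemma). *Let $n,K\ge2$ and $m=(nK)^{100}$. There is a random map $\rho:\{0,1\}^n\to\{0,1\}^{n\times m}$, on a finite probability space, such that the following holds for every $b>0$, with $\beta=\sqrt{b/(2mK)}$.*

*(i) There are piecewise-linear $h_1,\dots,h_n\in\mathcal G$ with $h_i\bigl(\frac bm\sum_j\rho(z)_{ij}\bigr)=\beta z_i$ for all $z$ and all outcomes.*

*(ii) Let $g\in\mathcal G$, and let $u(y)=a_0+\sum_{i,j}a_{ij}y_{ij}$ satisfy $\max_i\sum_j|a_{ij}|\le b$. Then there are an index $i_*$ and random variables $c_0,c_1$ with*
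$$\mathbb E|c_1|\le2\beta,\qquad\max_z\,\mathbb E\bigl|g(u(\rho(z)))-c_0-c_1z_{i_*}\bigr|\le\frac{5n\beta}{\sqrt K}.$$

*Proof.* Take $D$ and the $P_i$ from Lemma A2. Put $\eta=(3DK)^{-2}$ and $r=\lfloor m/3\rfloor$. Since $nK\ge4$, the choice of $m$ ensures
$$m\ge2r+D,\qquad r\ge2K^4\eta^{-3}.\tag{5}$$
Choose uniform permutations $\pi_i$ of $\{1,\dots,m\}$ and uniform elements $p_i\in P_i$, all independently. Block $i$ of $\rho(z)$ is the indicator of
$$\{\pi_i(1),\dots,\pi_i(r+p_i+z_i)\}.$$

For (i), let $h_i$ be the sum of the tents of height $\beta$ on the intervals $\frac bm[r+p,r+p+2]$, $p\in P_i$. These intervals have disjoint interiors, so $[h_i]^2=2K\beta^2m/b=1$. The required values hold by construction.

For (ii), the scaling in (1) lets us assume $b=m$. The entries of each block $(a_{ij})_j$ then have mean modulus at most one. It suffices to obtain $\mathbb E|c_1|\le\sqrt{2/K}$ and error at most $3n/K$. Let $\theta_i$ be the probability that the entries at two distinct uniform positions of block $i$ differ by more than $\eta$.

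**Case 1: $\theta_i\le\eta$ for all $i$.** By averaging, block $i$ has an entry $\mu_i$ from which at most $\eta m$ entries differ by more than $\eta$. Then $(1-\eta)(|\mu_i|-\eta)\le1$, so $|\mu_i|\le2$. For each $k$, Cauchy–Schwarz on the exceptional entries gives
$$\mathbb E|a_{i\pi_i(k)}-\mu_i|^{1/2}\le\sqrt\eta+\sqrt{3\eta}\le3\sqrt\eta.$$
Define
$$W(z)=a_0+\sum_i\sum_{k\le r}a_{i\pi_i(k)}+\sum_i\mu_i(p_i+z_i).$$
Then $|u(\rho(z))-W(z)|\le\sum_i\sum_{r<k\le r+D}|a_{i\pi_i(k)}-\mu_i|$. By (1) and subadditivity of the square root,
$$\mathbb E|g(u(\rho(z)))-g(W(z))|\le3nD\sqrt\eta=n/K.\tag{6}$$

Let $i_*$ maximize $|\mu_i|$, and put $c_0=g(W(0))$ and $c_1=g(W(e_{i_*}))-c_0$. Coordinates with $\mu_i=0$ do not affect $W$ and may be ignored. Conditioning on everything except $p_{i_*}$ gives $Q(W(0),|\mu_{i_*}|)\le1/K$. Lemma A1 then gives $\mathbb E|c_1|\le\sqrt{2/K}$.

For $i\ne i_*$, condition on everything except $(p_{i_*},p_i)$. Lemma A2 with $\lambda=\mu_{i_*}/\mu_i$ gives $Q(W(z),|\mu_i|)\le2/K^2$ for every $z$. By Lemma A1, flipping $z_i$ changes $g(W(z))$ by at most $2/K$ in mean. Setting these coordinates to zero one at a time and adding (6) gives total error at most $3n/K$.

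**Case 2: $\theta_i>\eta$ for some $i$.** Put $U=u(\rho(0))$, $c_0=g(U)$ and $c_1=0$. Fix $z$ and let $B=u(\rho(z))-U$. This is a sum of at most $n$ uniformly chosen entries, one per block, so $\mathbb E|B|\le n$.

Let $\mathcal F$ reveal all the randomness except the order within each of the pairs $\{\pi_i(k),\pi_i(m+1-k)\}$, $k\le r$. Let $J$ count the pairs whose entries differ by more than $\eta$. By (5), both $B$ and $J$ are $\mathcal F$-measurable. Given $\mathcal F$, the variable $U$ is a constant plus $\sum_k\epsilon_k\delta_k$, where the $\epsilon_k$ are independent fair bits and $J$ of the $\delta_k$ exceed $\eta$ in modulus.

The Littlewood–Offord inequality of Erdős (1945) says that such a sum lies in a closed interval of length $\eta$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$. Conditionally on $\mathcal F$, therefore,
$$Q(U,|B|)\le(1+|B|/\eta)\,J^{-1/2}.$$

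We have $\mathbb EJ=r\theta_i>r\eta$. Conditioning on one pair changes the law of another by at most $4/m$ in total variation, so $\operatorname{Var}J\le r+4r^2/m\le3r$. Chebyshev's inequality gives $\mathbb P(J<r\eta/2)\le12/(r\eta^2)$. Hence
$$\mathbb E|g(U+B)-g(U)|\overset{(a)}\le\Bigl(\frac2{r\eta}\Bigr)^{1/4}\mathbb E\Bigl(|B|^{1/2}+\frac{|B|}{\sqrt\eta}\Bigr)+\Bigl(\frac{12n}{r\eta^2}\Bigr)^{1/2}\overset{(b)}\le\frac{3n}K.$$
Here, (a) uses Lemma A1 conditionally on $\mathcal F$ when $J\ge r\eta/2$, and (1) with Cauchy–Schwarz otherwise. Step (b) uses $\mathbb E|B|\le n$ and (5). ∎

The next lemma is an elementary form of real interpolation between $L^\infty$ and the Brownian space (see Bergh and Löfström, 1976).

**Lemma A4** (Paths and interpolation). *Let $k\ge1$ and $q=2^{k-1}$.*

*(i) For $g\in\mathcal G$ and $\lambda>0$, there is a $\lambda$-Lipschitz $g_\lambda$ with $g_\lambda(0)=0$ and $\|g-g_\lambda\|_\infty\le1/\lambda$.*

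*(ii) For $G\in\mathcal G^k$ and $a>0$, there is $G^{(a)}$ with $\|G-G^{(a)}\|_\infty\le a$ and $[G^{(a)}]\le Ca^{1-q}$.*

*(iii) If $\Psi(0)=0$, $\|\Psi\|_\infty\le a$ and $[\Psi]\le E$, then $\Psi\in2a^{1-1/q}E^{1/q}\,\mathcal G^k$.*

*Proof.* For (i), take $g_\lambda(t)=\int_0^tg'\mathbf 1_{\{|g'|\le\lambda\}}$ and use $\int|g'|\mathbf 1_{\{|g'|>\lambda\}}\le1/\lambda$.

Part (ii) is trivial for $k=1$. If it holds for $G\in\mathcal G^k$, then $g_{2/a}\circ G^{(a^2/4)}$ is within $a$ of $g\circ G$ and has seminorm at most $Ca^{1-2q}$.

For (iii), the function $\Psi/E\in\mathcal G$ is bounded by $s_1=a/E$. The profile $(2s)^{-1/2}\max\{-s,\min\{t,s\}\}$ lies in $\mathcal G$. It acts linearly on a function bounded by $s$ and changes that bound to $\sqrt{s/2}$. After $k-1$ such steps, $(s_k/a)\Psi\in\mathcal G^k$ with $2s_k=(2s_1)^{1/q}$. This gives the claim. ∎

**Lemma A5** (Exchange lemma). *Let $\mathcal A\subseteq C(\mathcal X_d)$ be an absolutely convex set of functions vanishing at the origin. Suppose that $\|f\|_\infty\le1$ and that, for each $j\ge0$, some $f_j\in2^j\mathcal A$ satisfies $\|f-f_j\|_\infty\le2^{-j}$. Then, for $G\in\mathcal G^k$ and $\varepsilon\in(0,\frac12]$, the function $G\circ f$ is within $\varepsilon$ of $C\log(1/\varepsilon)\,\mathsf C\mathsf N^{k+1}\mathcal A$, where $C$ depends only on $k$.*

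*Proof.* Let $\|h\|_*\in[0,\infty]$ be the gauge of $h-h(0)$ with respect to $\mathsf C\mathsf N^{k+1}\mathcal A$. It is a lower semicontinuous seminorm, so its triangle inequality extends to uniformly convergent series and Bochner integrals. Put $q=2^{k-1}$ and $\gamma=1/(4q)$. By (1), $G$ is $2\gamma$-Hölder. Clipping its argument to $[-1,1]$ keeps it in $\mathcal G^k$ and leaves $G\circ f$ unchanged, so we may assume $\|G\|_\infty\le1$.

Fix a real Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\phi_\sigma=\sigma\phi(\sigma\,\cdot)$. Put $\psi_0=\phi$, $\psi_i=\phi_{2^i}-\phi_{2^{i-1}}$ for $i\geq1$, and $G_i=\psi_i*G$. The Hölder bound gives
$$G=\sum_{i\ge0}G_i,\qquad\|G_i\|_\infty\le C2^{-2\gamma i}.$$
The first $C\log(1/\varepsilon)$ terms approximate $G$ within $\varepsilon$. It therefore suffices to prove $\|G_i\circ f\|_*\le C$ for every $i$.

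**Step 1: one frequency band.** We claim that
$$\|G_i\circ w\|_*\le C(2^{-i}\Lambda)^\gamma\qquad\text{for }w\in\Lambda\mathcal A.\tag{7}$$
Let $a_\nu=2^{-2\gamma i-\nu}$. Put $H_0=0$ and $H_\nu=\psi_i*G^{(a_\nu)}$ for $\nu\ge1$, using Lemma A4(ii). The $\psi_i$ are bounded in $L^1$, so $\|G_i-H_\nu\|_\infty\le Ca_\nu$ for all $\nu\ge0$. Hence $G_i=\sum_\nu\Psi_\nu$, where $\Psi_\nu=H_{\nu+1}-H_\nu$ satisfies
$$\|\Psi_\nu\|_\infty\le Ca_\nu,\qquad[\Psi_\nu]\le Ca_\nu^{1-q}.$$
Apply Lemma A4(iii), with $k+1$ profiles, to $\Psi_\nu(\Lambda\,\cdot)-\Psi_\nu(0)$. This gives
$$\|\Psi_\nu\circ w\|_*\le Ca_\nu^{1-\frac1{2q}}\bigl(\Lambda^{1/2}a_\nu^{1-q}\bigr)^{\frac1{2q}}=Ca_\nu^{1/2}\Lambda^\gamma.$$
Summing over $\nu$ proves (7).

**Step 2: telescoping.** As in the composition estimates of Meyer (1981), write
$$G_i\circ f=G_i\circ f_i+\sum_{j\ge i}(G_i\circ f_{j+1}-G_i\circ f_j).$$
By (7), the first term has seminorm at most $C$.

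Fix $j\ge i$, and put $v=f_{j+1}-f_j$ and $\sigma=2^{i-j+3}\le8$. Since $\|v\|_\infty\le2^{1-j}$, the bounded function $t\mapsto G_i(f_j(x)+tv(x))$ has spectrum in $[-\sigma/2,\sigma/2]$ for every $x$. It therefore equals its convolution with $\phi_\sigma$. Evaluating at $1$ and at $0$ gives
$$G_i\circ f_{j+1}-G_i\circ f_j=\int_{\mathbb R}\bigl(\phi_\sigma(1-t)-\phi_\sigma(-t)\bigr)\,G_i\circ(f_j+tv)\,dt.$$
By the mean value theorem, the kernel is bounded in modulus by $C\sigma^2(1+\sigma|t|)^{-3}$. Since $f_j+tv\in2^j(1+3|t|)\mathcal A$, inequality (7) gives
$$\|G_i\circ(f_j+tv)\|_*\le C\sigma^{-2\gamma}(1+\sigma|t|).$$
The integral thus has seminorm at most $C\sigma^{1-2\gamma}$. As $2\gamma\le\frac12$, these bounds sum over $j\ge i$ to a constant. ∎

The last lemma is a routine combination of the Sudakov and Dudley inequalities (Ledoux and Talagrand, 1991). For $x_1,\dots,x_N\in\mathcal X_d$ and independent standard Gaussians $\xi_i$, let $\mathfrak G(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}\frac1N\sum_i\xi_if(x_i)$.

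**Lemma A6** (Gaussian complexity). *For every placement and every dimension, $\mathfrak G(\mathcal B^S)\le CN^{-2^{-L}}$.*

*Proof.* We have $\mathfrak G(\mathcal U^S_1)\le N^{-1/2}$, and $\mathsf C$ preserves $\mathfrak G$ on symmetric classes. It suffices to show that $\mathfrak G(\mathsf N\mathcal A)\le C\sqrt\gamma$ whenever $\mathcal A$ is bounded by one, $\mathfrak G(\mathcal A)\le\gamma$ and $\gamma\ge N^{-1/2}$.

Let $\mathcal H(\mathcal A,\varepsilon)$ be the logarithm of the covering number in the empirical $L^2$ norm. Sudakov's inequality gives $\mathcal H(\mathcal A,\varepsilon^2)\le CN\gamma^2\varepsilon^{-4}$. On $[-1,1]$, the $\frac12$-Hölder class $\mathcal G$ has uniform entropy at most $C\varepsilon^{-2}$ (Kolmogorov and Tikhomirov, 1959). By (1), it follows that $\mathcal H(\mathsf N\mathcal A,2\varepsilon)\le CN\gamma^2\varepsilon^{-4}$. Dudley's inequality, truncated at $\delta=\sqrt\gamma$, now gives
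$$\mathfrak G(\mathsf N\mathcal A)\le C\delta+\frac C{\sqrt N}\int_\delta^\infty\sqrt{\mathcal H(\mathsf N\mathcal A,\varepsilon)}\,d\varepsilon\le C\sqrt\gamma.\qquad∎$$
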